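# SPURIOUS LOCAL MINIMIZERS OF THE BOX-CONSTRAINED DIFFERENTIABLE PENALTY METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The box-constrained differentiable penalty method of Tian, Hu and Yang replaces a nonlinear complementarity problem by nonconvex least squares problems, which depend on a penalty parameter $\rho$ and a power $p\ge1$. In this paper, we ask how small $\rho$ must be for their local minimizers to solve the penalized equations. For a twice continuously differentiable function with P-matrix Jacobians, we prove that every second-order stationary point in a given ball does so once $\rho$ is below an explicit threshold. The threshold depends only on $p$, the radius and three bounds on the derivatives, and strict complementarity is not assumed. When the bound on the condition number is at least 50, the threshold is optimal in the worst case up to an absolute factor, uniformly in the dimension and in $p$. For P-matrix linear complementarity problems and $p=1$, the restriction to a ball can be removed. For each $p>1$ it cannot: we construct a strongly monotone linear problem with a nonglobal local minimizer for every $\rho>0$, and these minimizers escape to infinity as $\rho\to0$.

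**Key words.** nonlinear complementarity problem, differentiable penalty method, P-matrix, spurious local minimizer, second-order condition

**AMS subject classifications.** 90C33, 90C26, 65K15

## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with
$$x\le0,\qquad F(x)\le0,\qquad x^TF(x)=0.\tag{1.1}$$
Unless stated otherwise, $F$ is twice continuously differentiable. We write $\Omega=\{x\mid x\le0\}$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

Fix $p\ge1$, and put $r=1/p$ and $q=1+r$. Tian, Hu and Yang [9] approximate problem (1.1) by the equations
$$\mathcal F_i(x,\rho):=\rho x_iF_i(x)+[F_i(x)]_+^q=0\quad(i=1,\dots,n),\qquad x\in\Omega,\tag{1.2}$$
whose solutions we call *roots*. For a uniform P-function, all roots lie within $\mathcal O(\rho^p)$ of the solution of (1.1), by the proof of [9, Theorem 2.17] with $\xi=2$. The algorithm in [9], however, applies a local method to
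$$\min_{x\in\Omega}\ \Psi(x,\rho):=\tfrac12\|\mathcal F(x,\rho)\|^2.\tag{1.3}$$
We call a stationary point or local minimizer of (1.3) *spurious* if it is not a root. If (1.1) is solvable, the roots are exactly the global minimizers.

For uniform P-functions, [9, Theorem 3.3] states that a local minimizer with $F(x)\le0$ solves (1.1). This leaves out all points at which the penalty is active, including every root other than the solution. It is therefore natural to ask: *for which $\rho$ is problem (1.3) free of spurious local minimizers?*

For other merit functions, such questions have been settled by first-order arguments. Facchinei and Soares [3] proved that stationary points of the Fischer–Burmeister merit function solve the NCP when $F$ is a $P_0$-function. Facchinei and Kanzow [2] characterized the stationary points of the implicit Lagrangian that are solutions, and Moré [6] gave regularity conditions for a bound-constrained least squares formulation. Tian, Li and Yang [10] related the local solutions of a different, unconstrained penalty problem to complementarity solutions under monotonicity assumptions. Recently, Kalmoun [5] found penalty thresholds that exclude infeasible stationary points of gap penalties for bilevel programs. No first-order argument can answer our question, because (1.3) has a spurious stationary point for every $\rho$ already when $F(x)=x+1$. To our knowledge, its second-order stationary points have not been studied.

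In this paper, we determine the order of the worst-case threshold. Let $\gamma$ be a lower bound for the modulus of $\nabla F$ defined in Section 2; a uniform P-constant or a strong monotonicity constant will do. Let $L$ and $H$ bound the first and second derivatives of $F$, and put $\kappa=L/\gamma$. For a radius $R>0$, define
$$\hat\rho:=\min\left\{\left(\frac{\gamma}{(p\kappa)^{p+2}R^{p-1}}\right)^{1/p},\ \left(\frac{\gamma^3}{pHR^{2p-1}}\right)^{1/(2p)}\right\},\tag{1.4}$$
where the second entry is $+\infty$ if $H=0$. If $\rho\le25^{-1-2/p}\hat\rho$, then every spurious stationary point with $\|x\|\le R$ has a direction of negative curvature within its face of $\Omega$. It is thus a strict saddle, in the terminology of [4]. Conversely, if $\kappa\ge50$, some strongly monotone function with these bounds, in dimension at most three, has a spurious local minimizer of norm $R$ for some $\rho\le20^{1+2/p}\hat\rho$.

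Section 2 collects the tools. In Section 3, we exclude spurious second-order stationary points. In Section 4, we prove that the threshold has the right order, construct the escaping minimizers, and examine the assumptions on $F$.

## 2. Preliminaries

### 2.1. A Modulus for P-matrices

Recall that $F$ is a *uniform P-function* with constant $\alpha>0$ if
$$\max_i\,(x_i-y_i)(F_i(x)-F_i(y))\ge\alpha\|x-y\|^2\quad\text{for all }x,y.$$
The uniform $\xi$-P-functions of [9] have an exponent $\xi\in(1,2]$ on the right. For differentiable $F$, letting $y\to x$ forces $\xi=2$, so the two notions agree here. A *P-matrix* is a matrix $M$ whose principal minors are positive or, equivalently, one with $\max_iy_i(My)_i>0$ for all $y\ne0$.

For a square matrix $M$, let
$$\gamma(M):=\inf\{\|(M+D)y\|\ \mid\ \|y\|=1,\ D\text{ diagonal and nonnegative}\}.$$
For a P-matrix, this is the reciprocal of the perturbation constant of Chen and Xiang [1] in the Euclidean norm. Clearly $\gamma(M)\le\|M\|$, and $\gamma(\cdot)$ is 1-Lipschitz.

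**Lemma 2.1.**

(a) *If $\max_iy_i(My)_i\ge\alpha\|y\|^2$ for all $y$, or $y^TMy\ge\alpha\|y\|^2$ for all $y$, then $\gamma(M)\ge\alpha$. In particular, $\gamma(M)>0$ for every P-matrix.*

(b) *Let $\gamma(M)\ge\gamma>0$, let $S$ be a nonempty index set, and let $D$ be a diagonal matrix indexed by $S$ with entries at least $-\gamma/2$. Then all singular values of $M_{SS}+D$ are at least $\gamma/2$.*

*Proof.* (a) Adding a nonnegative diagonal $D$ to $M$ does not decrease either left-hand side, and afterwards each is at most $\|y\|\,\|(M+D)y\|$.

(b) First let $D\ge0$, and let $T$ be the complement of $S$. As $\lambda\to\infty$, the image of $(y,-\lambda^{-1}M_{TS}y)$ under $M+\operatorname{diag}(D,\lambda I)$ tends to $((M_{SS}+D)y,0)$. Hence $\|(M_{SS}+D)y\|\ge\gamma\|y\|$. In general, apply this to $D+\frac\gamma2I$ and use the triangle inequality. □

By differentiation, $\gamma(\nabla F(x))\ge\alpha$ if $F$ is a uniform P-function or is strongly monotone, with constant $\alpha$. We shall use the bounds
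$$\gamma(\nabla F(x))\ge\gamma>0,\qquad\|\nabla F(x)\|\le L,\qquad\|F''(x)[d,d]\|\le H\|d\|^2\quad\forall d,\tag{2.1}$$
and the abbreviations
$$\kappa:=L/\gamma\ge1,\qquad\theta:=\rho^pR^{p-1}/\gamma.$$

### 2.2. Stationary Points

Put $h(a,b)=\rho ab+[b]_+^q$ and $\psi=h^2/2$. Since
$$\psi(a,b)=\tfrac12\rho^2a^2b^2+\rho a[b]_+^{q+1}+\tfrac12[b]_+^{2q}$$
and $q>1$, both $\psi$ and $\Psi(\cdot,\rho)$ are twice continuously differentiable. At a point $(a,b)$ with $a\le0$, we write
$$g:=\rho a+q[b]_+^r,\qquad u:=\psi_a=\rho bh,\qquad v:=\psi_b=gh,$$
and let $Q(s,t)$ be the Hessian form of $\psi$. For $b\le0$,
$$Q(s,t)=(\rho bs+gt)^2+2\rho hst.\tag{2.2}$$
For $b>0$, put $\sigma:=b^r$ and $e:=\rho|a|-\sigma$. Then
$$h=-be,\qquad g=r\sigma-e,\qquad Q(s,t)=(\rho bs+gt)^2-2\rho be\,st-qr\sigma e\,t^2.\tag{2.3}$$

Given $x\in\Omega$, a subscript $i$ means evaluation at $(a_i,b_i)=(x_i,F_i(x))$, and $u,v$ also denote the resulting vectors. With $M=\nabla F(x)$, we have
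$$\nabla\Psi=u+M^Tv,\qquad d^T\nabla^2\Psi\,d=\sum_iQ_i\big(d_i,(Md)_i\big)+v^TF''(x)[d,d].\tag{2.4}$$

**Definition 2.2.** *A point $x\in\Omega$ is stationary if $\partial_i\Psi=0$ whenever $x_i<0$ and $\partial_i\Psi\le0$ whenever $x_i=0$. It is second-order stationary if, in addition, $d^T\nabla^2\Psi\,d\ge0$ for every $d$ that vanishes on $\{i\mid x_i=0\}$.*

Every local minimizer of (1.3) is second-order stationary.

**Example 2.1.** Let $F(x)=x+1$, as in [9, Example 2.4]. The roots are $-1$ and the solution in $(-1,0)$ of $x+1=(\rho|x|)^p$. Between them, $\Psi(\cdot,\rho)$ attains a positive maximum at some point $x_\rho$. This is a spurious stationary point for every $\rho>0$, and $x_\rho\to-1$ as $\rho\to0$.

## 3. Exclusion of Spurious Local Minimizers

### 3.1. Curvature Estimates

Fix $x\in\Omega$ with $\|x\|\le R$ at which (2.1) holds. We divide the indices into
$$\mathcal A=\{i\mid x_i=0\},\qquad\mathcal R=\{i\mid x_i<0,\ b_i>0,\ -2\rho b_i/\gamma\le g_i\le0\},$$
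and the set $\mathcal N$ of all remaining indices. For $i\in\mathcal R$, the point $(a_i,b_i)$ lies next to the ridge $g=0$ that separates the two branches of the zero set of $h$. Define
$$z_i:=|u_i|/\gamma\quad(i\in\mathcal R),\qquad z_i:=|v_i|\quad(i\notin\mathcal R),\qquad\beta:=\frac2{p+2}.$$
The first lemma shows that ridge indices supply negative curvature, while the weights $z_i^\beta$ control the positive curvature.

**Lemma 3.1.**

(a) *If $i\in\mathcal A$, then $u_i,v_i\ge0$ and $Q_i(0,t)\le6z_i^\beta t^2$. Moreover, $v_i=0$ implies $h_i=0$.*

(b) *If $i\in\mathcal N$, then $g_i\ne0$, the number $D_i:=\rho b_i/g_i$ is at least $-\gamma/2$, and $u_i=D_iv_i$. Moreover, $Q_i(s,t)\le6z_i^\beta t^2$ whenever $t=-D_is$.*

(c) *If $i\in\mathcal R$ and $\theta\le r/10$, then*
$$\sigma_i\le\rho|x_i|,\qquad0<z_i\le1.2\,r\rho\sigma_i^{2p+1}/\gamma\le1.2\,\theta\sigma_i^{p+2},$$
*and, for all $s$ and $t$,*
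$$Q_i(s,t)\le6z_i^\beta\gamma^2s^2-\tfrac12r^2\sigma_i^2t^2.$$

*Proof.* We omit the subscript $i$.

(a) If $b\le0$, then $h=g=0$ and the claims are immediate. If $b>0$, then $e=-\sigma$, so $u=\rho\sigma^{2p+1}$ and $v=q\sigma^{p+2}>0$. Also,
$$Q(0,t)=q(q+r)\sigma^2t^2,\tag{3.1}$$
and $q(q+r)\sigma^2\le6\sigma^2\le6z^\beta$.

(b) The condition $t=-Ds$ means $\rho bs+gt=0$. If $b\le0$, then $g=\rho a<0$, $D\ge0$ and $h\ge0$. Hence (2.2) gives $Q=-2\rho hDs^2\le0$.

If $b>0$, then $g>0$ or $g<-2\rho b/\gamma$, and so $D>-\gamma/2$. By (2.3),
$$Q=e(2g-qr\sigma)t^2=e\big((1-r)r\sigma-2e\big)t^2.$$
This is nonpositive unless $0<e<r\sigma/2$. In that case $g>r\sigma/2$, and $\omega:=er\sigma/2$ satisfies $\omega\le\sigma^2$. Therefore
$$z=\sigma^peg\ge\sigma^p\omega\ge\omega^{(p+2)/2},\qquad Q\le2\omega t^2\le2z^\beta t^2.$$

(c) Since $g\le0$, we have $\sigma\le\rho|a|$. Thus $\delta:=\rho b/\gamma$ satisfies $\delta\le\theta\sigma\le r\sigma/10$. From $|g|\le2\delta$ and $e=r\sigma+|g|$, we obtain
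$$|g|\le0.2\,r\sigma,\qquad r\sigma\le e\le1.2\,r\sigma.$$
As $z=\delta\sigma^pe$, the stated bounds on $z$ follow, and also $z\ge\delta^{p+2}$. With $y=\gamma s$, formula (2.3) gives
$$\begin{aligned}Q&=\delta^2y^2+2\delta(g-e)yt+(g^2-qr\sigma e)t^2\\&\le\delta^2y^2+2.8\,\delta r\sigma|yt|-0.96\,r^2\sigma^2t^2\\&\le6\delta^2y^2-\tfrac12r^2\sigma^2t^2,\end{aligned}$$
where we used $2.8AB\le5A^2+0.4B^2$. Finally, $\delta^2\le z^\beta$. □

The next lemma is a quantitative form of the classical sign argument for merit functions; compare [3] and [9, Theorem 3.3].

**Lemma 3.2.** *Let $x$ be stationary, and put $U:=(\sum_{i\in\mathcal R}z_i^2)^{1/2}$. Then $\|v\|\le2U$. If $U=0$, then $x$ is a root.*

*Proof.* Put $w=u+M^Tv$ and $S=\mathcal N\cup\mathcal R\cup\{i\in\mathcal A\mid v_i>0\}$. Then $v$ vanishes outside $S$. Extend the numbers $D_i$ of Lemma 3.1(b) by
$$D_i=0\quad(i\in\mathcal R),\qquad D_i=(u_i-w_i)/v_i\ge0\quad(i\in S\cap\mathcal A).$$
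The $i$th component of $(M_{SS}+D)^Tv_S$ is $w_i-u_i+D_iv_i$. It equals $-u_i$ on $\mathcal R$ and zero elsewhere. Lemma 2.1(b) gives $\frac\gamma2\|v\|\le\gamma U$.

If $U=0$, then $v=0$. This forces $h_i=0$ on $\mathcal A\cup\mathcal N$ by Lemma 3.1. On $\mathcal R$, it follows from $u_i=0$ and $b_i>0$ that $h_i=0$ as well. □

### 3.2. The Main Theorem

Many indices may contribute positive curvature, and comparing all of them with a single ridge index would introduce a dependence on $n$. We avoid this by a dimension count of Courant–Fischer type.

**Theorem 3.3.** *Let $x$ be a second-order stationary point of (1.3) with $\|x\|\le R$, and let (2.1) hold at $x$. If*
$$\rho^pR^{p-1}\le\gamma\,(25p\kappa)^{-(p+2)}\qquad\text{and}\qquad160\,pH\rho^{2p}R^{2p-1}\le\gamma^3,\tag{3.2}$$
*then $x$ is a root.*

*Proof.* The first inequality gives $\theta\le r/10$, so all parts of Lemma 3.1 apply. Suppose that $x$ is not a root. By Lemma 3.2,
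$$U>0,\qquad\|z\|^2\le U^2+\|v\|^2\le5U^2.$$

*Step 1: discarding weak ridge indices.* Let
$$\mathcal R_+=\{i\in\mathcal R\mid r^2\gamma^2\sigma_i^2\ge64HU\}.$$
For $i\in\mathcal R\setminus\mathcal R_+$, Lemma 3.1(c) and the second inequality in (3.2) give
$$z_i\le\frac{1.2\,r\rho}{\gamma}\cdot\frac{64HU}{r^2\gamma^2}\,(\rho|x_i|)^{2p-1}\le\frac{U|x_i|}{2R}.$$
Hence $\sum_{i\in\mathcal R_+}z_i^2\ge\frac34U^2$. In particular $\mathcal R_+\neq\emptyset$, and
$$\|z\|^2\le\frac{20}3\sum_{i\in\mathcal R_+}z_i^2\le\sum_{i\in\mathcal R_+}\big(4\theta\sigma_i^{p+2}\big)^2.\tag{3.3}$$

*Step 2: choosing a direction.* Arrange the numbers $\sigma_i$, $i\in\mathcal R_+$, as $\sigma_{(1)}\ge\sigma_{(2)}\ge\cdots$. Separately, arrange all $n$ numbers $z_i$ as $z_{(1)}\ge z_{(2)}\ge\cdots$. By (3.3), there is $k\le|\mathcal R_+|$ such that
$$z_{(k)}\le4\theta\bar\sigma^{p+2},\qquad\text{where }\bar\sigma:=\sigma_{(k)}.$$
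Let $\mathcal P\subset\mathcal R_+$ consist of the indices of the $k$ largest $\sigma_i$, and let $\mathcal Z$ consist of the indices of the $k-1$ largest $z_i$. Define
$$\ell_i(d)=\gamma d_i\quad(i\in\mathcal R),\qquad\ell_i(d)=(Md)_i\quad(i\notin\mathcal R).$$
Consider the homogeneous linear equations
$$\begin{aligned}d_i&=0&&(i\in\mathcal A),&\qquad(Md)_i&=-D_id_i&&(i\in\mathcal N),\\(Md)_i&=0&&(i\in\mathcal R\setminus\mathcal P),&\ell_i(d)&=0&&(i\in\mathcal Z).\end{aligned}$$
There are $(n-k)+(k-1)=n-1$ of them, so they have a solution with $\|d\|=1$.

*Step 3: estimating the curvature.* Take $S=\mathcal N\cup\mathcal R$ and $D_i=0$ on $\mathcal R$. The vector $(M_{SS}+D)d_S$ agrees with $Md$ on $\mathcal P$ and vanishes elsewhere. By Lemma 2.1(b),
$$\sum_{i\in\mathcal P}(Md)_i^2\ge\gamma^2/4.$$
We also have $\sum_i\ell_i(d)^2\le\gamma^2+L^2\le2L^2$ and, by the definition of $\mathcal R_+$,
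$$|v^TF''(x)[d,d]|\le2HU\le r^2\gamma^2\bar\sigma^2/32.$$
Therefore (2.4) and Lemma 3.1 yield
$$\begin{aligned}d^T\nabla^2\Psi\,d&\le-\frac{r^2}2\sum_{i\in\mathcal P}\sigma_i^2(Md)_i^2+6\sum_{i\notin\mathcal Z}z_i^\beta\ell_i(d)^2+\frac{r^2\gamma^2\bar\sigma^2}{32}\\&\le\Big(-\frac3{32}r^2\gamma^2+12L^2(4\theta)^\beta\Big)\bar\sigma^2.\end{aligned}$$
Since $4^\beta\le4^{2/3}<3$, the first inequality in (3.2) gives
$$12L^2(4\theta)^\beta\le\frac{36}{625}r^2\gamma^2<\frac1{16}r^2\gamma^2.$$
Thus $d^T\nabla^2\Psi\,d<0$. As $d$ vanishes on $\mathcal A$, this contradicts second-order stationarity. □

**Corollary 3.4.**

(a) *Suppose that $\nabla F(x)$ is a P-matrix for all $x\in\Omega$. For each $R>0$ and all sufficiently small $\rho$, every second-order stationary point with $\|x\|\le R$ is a root.*

(b) *Suppose that $F$ is a uniform P-function with bounded first and second derivatives on $\Omega$. For each $C>0$ and all sufficiently small $\rho$, every second-order stationary point with $\Psi(x,\rho)\le C$ is a root.*

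(c) *Let $F(x)=Mx+c$ with a P-matrix $M$, and put $\gamma=\gamma(M)$ and $\kappa=\|M\|/\gamma$. If $p=1$ and $\rho\le\gamma/(25\kappa)^3$, every second-order stationary point is a root. If $p>1$, then for every $\rho>0$ each spurious second-order stationary point satisfies*
$$\|x\|\ge\big(\gamma(25p\kappa)^{-(p+2)}\big)^{1/(p-1)}\rho^{-p/(p-1)}.$$

*Proof.* For (a), Lemma 2.1(a) and compactness provide uniform constants in (2.1). Part (c) is Theorem 3.3 with $H=0$. For (b), the uniform P-property gives
$$\rho\big(\alpha\|x\|^2-\|F(0)\|\,\|x\|\big)\le\max_i\rho x_iF_i(x)\le\max_i\mathcal F_i(x,\rho)\le\sqrt{2C}.$$
We can therefore take $R=\mathcal O(\rho^{-1/2})$, and both left-hand sides in (3.2) tend to zero with $\rho$. □

**Remark 3.1.** For a fixed starting point $x^0\in\Omega$, the values $\Psi(x^0,\rho)$ remain bounded as $\rho\to0$. Under the assumptions of (b), a descent method started at $x^0$ that converges to a second-order stationary point therefore finds a root when $\rho$ is small. We make no such claim for the Gauss–Newton method used in [9], whose convex model does not detect negative curvature.

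## 4. Sharpness and Counterexamples

We shall twice use the following observation. Let $x=(y,0)$ with $y<0$. Suppose that $y$ is a local minimizer of $\Psi((\cdot,0),\rho)$ and that the partial derivatives of $\Psi$ in the remaining coordinates are negative at $x$. These derivatives stay negative nearby, so $x$ is a local minimizer on $\Omega$.

### 4.1. The Worst-Case Threshold

Fix $p,\gamma,L,H$ and $R$. Let $\rho^*$ be the infimum of all $\rho>0$ for which some $F$, in some dimension, satisfies (2.1) throughout $\Omega$ and gives a spurious local minimizer of norm at most $R$. Both of our examples are built on the following ridge point.

**Lemma 4.1.** *Let $\theta\le r/10$ and $m\ge2$. There is $b=\sigma^p>0$ such that, at $(a,b)=(-R,b)$,*
$$u=-m\gamma v,\qquad v=\frac{\rho\sigma^{2p}e}{m\gamma},\qquad r\sigma\le e\le1.05\,r\sigma,\qquad3^{-r}\rho R\le\sigma\le\rho R,$$
*and $Q(1,t)\ge-2.2\,r\sigma e\,t^2$ for all $t\ge\gamma$.*

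*Proof.* Let $\sigma$ be the positive solution of $q\sigma+\rho\sigma^p/(m\gamma)=\rho R$. Then $g=-\rho b/(m\gamma)$, which gives the formulas for $u$ and $v$. Since $\sigma\le\rho R$, we have $\rho b\le\gamma\theta\sigma\le\gamma r\sigma/10$. The bounds on $e=r\sigma+|g|$ follow, and
$$\rho R=\sigma+e\le(1+1.05r)\sigma\le3^r\sigma.$$
For the last claim, drop the square in (2.3) and use $q\le2$ and $\rho b\le tr\sigma/10$. □

**Theorem 4.2.** *Let $p\ge1$, $\gamma>0$, $L\ge50\gamma$, $H\ge0$ and $R>0$. With $\hat\rho$ as in (1.4),*
$$25^{-1-2/p}\,\hat\rho\le\rho^*\le20^{1+2/p}\,\hat\rho.$$
*The same bounds hold if only functions that are strongly monotone with constant $\gamma$, in dimension at most three, are admitted.*

*Proof.* Since $160^{1/(2p)}<20$, the lower bound follows from Theorem 3.3. For the upper bound, define $\rho_1$ and $\rho_2$ by
$$\rho_1^pR^{p-1}=\gamma\Big(\frac{20}{p\kappa}\Big)^{p+2},\qquad pH\rho_2^{2p}R^{2p-1}=160\gamma^3,$$
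with $\rho_2=\infty$ if $H=0$. It suffices to show that $\rho^*\le\min\{\rho_1,\rho_2\}$. Note that $\theta\le(0.4r)^3\le r/10$ whenever $\rho\le\rho_1$.

(I) *An affine example for $\rho=\rho_1$.* Let
$$M=\gamma I+\frac L2\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix},\qquad\bar x=(-R,0,0)^T.$$
Then $y^TMy=\gamma\|y\|^2$ and $\|M\|^2=\gamma^2+\frac34L^2\le L^2$. Take $b_1=\sigma^p$ from Lemma 4.1 with $m=7$, and let $\nu$ be the corresponding value of $v$. Since $\theta/3\le\rho\sigma^{p-1}/\gamma\le\theta$,
$$r\theta\sigma^{p+2}/21\le\nu\le\sigma^{p+2}/2.\tag{4.1}$$
Put $\epsilon=6/\kappa\le0.12$. Define $b_j=\sigma_j^p$ for $j=2,3$ by
$$q\sigma_2^{p+2}=(1+\epsilon)\nu,\qquad q\sigma_3^{p+2}=(1-\epsilon)\nu,$$
and set $F(x)=M(x-\bar x)+(b_1,b_2,b_3)^T$. At $\bar x$, we have
$$v=\nu(1,\,1+\epsilon,\,1-\epsilon)^T,\qquad M^Tv=\gamma\nu(7,\,\epsilon-2,\,-\epsilon-2)^T.$$
As $u_1=-7\gamma\nu$, it follows that $\partial_1\Psi=0$. For $j=2,3$, inequality (4.1) gives $\sigma_j\le\sigma$. Thus $u_j=\rho\sigma_j^{p-1}v_j/q\le\gamma\theta v_j<\gamma\nu$, and so $\partial_j\Psi<0$.

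By (4.1) and $42p\le4^{p+2}$,
$$\sigma_2\ge\Big(\frac\theta{42p}\Big)^{1/(p+2)}\sigma\ge\frac{5r\sigma}\kappa.$$
Lemma 4.1 and (3.1) now give
$$\partial_1^2\Psi=Q_1(1,\gamma)+Q_2(0,L/2)+Q_3(0,-L/2)\ge\Big(-2.31+\frac{25}4\Big)r^2\sigma^2\gamma^2>0.$$
Hence $\bar x$ is a local minimizer. It is spurious because $v\ne0$.

(II) *A scalar example for $\rho=\rho_2$, when $\rho_2<\rho_1$.* Take $b=\sigma^p$ from Lemma 4.1 with $m=2$, and put
$$F(x)=b+2\gamma(x+R)+\frac{\gamma^2}H\Big(1-\cos\frac{H(x+R)}\gamma\Big).$$
Then $\gamma\le F'\le3\gamma\le L$ and $|F''|\le H$. At $x=-R$, we have $\Psi'=u+2\gamma v=0$. Since $\sigma^{2p-1}\ge(\rho R)^{2p-1}/9$,
$$\Psi''=Q(1,2\gamma)+Hv\ge\sigma e\Big(-8.8\,r\gamma^2+\frac{H\rho\sigma^{2p-1}}{2\gamma}\Big)\ge\sigma er\gamma^2\Big(\frac{80}9-8.8\Big)>0.$$
Thus $-R$ is a local minimizer, and it is spurious because $v\neq0$. □

**Remark 4.1.** With the other constants fixed, $\hat\rho\sim1/(p\kappa R)$ as $p\to\infty$. A large power makes the roots more accurate, but in the worst case it eventually requires a smaller $\rho$ to remove spurious local minimizers.

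### 4.2. Local Minimizers That Escape to Infinity

For $p>1$, Corollary 3.4(c) leaves room for spurious local minimizers with norm of order $\rho^{-p/(p-1)}$. We show that they occur. Here, positive definite matrices need not be symmetric.

**Theorem 4.3.** *For each $p>1$, there are a positive definite matrix $M$, of a size depending on $p$, and a vector $\hat x\ne0$ with the following property. For $F(x)=Mx$ and every $\rho>0$, the point $\rho^{-p/(p-1)}\hat x$ is a spurious local minimizer of (1.3).*

*Proof.* If $F(x)=Mx$ and $\tau=\rho^{-p/(p-1)}$, then $\mathcal F(\tau x,\rho)=\tau^q\mathcal F(x,1)$. It therefore suffices to treat $\rho=1$.

*Step 1: a minimum along a ray.* For a large integer $m$, put $\eta=\sqrt{2/m}$ and $N=m+2$. Define vectors in $\mathbb R^N$ by
$$\bar a=(-1,-1,-\eta,\dots,-\eta)^T,\qquad\bar b=(1,\eta,-\eta,\dots,-\eta)^T.$$
Then
$$f(\lambda):=\sum_i\psi(\lambda\bar a_i,\lambda\bar b_i)=\tfrac12(\lambda^q-\lambda^2)^2+\tfrac12\eta^2(\eta^r\lambda^q-\lambda^2)^2+\eta^2\lambda^4.$$
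Because $q<2$, the first term has a nondegenerate minimum at $1$. The other terms are $\mathcal O(\eta^2)$ in $C^2[\frac12,2]$. Hence there is $\lambda=1+\mathcal O(\eta^2)$ with $f'(\lambda)=0<f''(\lambda)$.

Put $a=\lambda\bar a$ and $b=\lambda\bar b$, and evaluate $u_i,v_i$ at $(a_i,b_i)$. From $u_iv_i=b_ig_ih_i^2$, we obtain
$$u_1v_1=\mathcal O(\eta^4),\qquad u_2v_2=-\eta^3(1+o(1)),\qquad\sum_{i\ge3}u_iv_i=2\lambda^6\eta^4.$$
We can thus fix $m$ so large that
$$a^Tb=\lambda^2(1-\eta)>0,\qquad u^Tv<0,\qquad v_2>0>v_3.$$
Since $a<0$, the vectors $a$ and $v$ are linearly independent. Also, $u^Ta+v^Tb=\lambda f'(\lambda)=0$.

*Step 2: a minimum on a cone.* Choose $W\in\mathbb R^{(N-1)\times N}$ with $\ker W=\mathbb Ra$ and $Wv=\mathbf 1$, the vector of ones. Choose $\mu>0$ so small that $\tilde u:=u+\mu W^T\mathbf 1$ satisfies $\tilde u^Tv<0$. We claim that there is a positive definite $A$ with
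$$Aa=b,\qquad A^Tv=-\tilde u.$$
Let $V$ be invertible with first two columns $a$ and $v$. These equations prescribe the first column and the second row of $B=V^TAV$. They agree in position $(2,1)$, because $v^Tb=-\tilde u^Ta$. The prescribed diagonal entries $a^Tb$ and $-\tilde u^Tv$ are positive, and no two prescribed off-diagonal entries occupy symmetric positions. We can therefore complete $B$ to the sum of a positive diagonal matrix and a skew-symmetric matrix. This proves the claim.

Let $\Psi_0(y)=\sum_i\psi(y_i,(Ay)_i)$. Then
$$\nabla\Psi_0(a)+\mu W^T\mathbf 1=0,\qquad a^T\nabla^2\Psi_0(a)\,a=\lambda^2f''(\lambda)>0.$$
Thus $a$ is a KKT point of $\min\{\Psi_0(y)\mid Wy\le0\}$ with positive multipliers, and its critical cone is $\mathbb Ra$. By the second-order sufficient condition [7, Theorem 12.6], there is a closed ball $\mathcal B\subset\{y<0\}$ centered at $a$ such that $a$ is the only minimizer of $\Psi_0$ on $\mathcal B\cap\{Wy\le0\}$.

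*Step 3: enforcing the cone by active coordinates.* For $K>0$, the matrix
$$M=\begin{pmatrix}A&-KW^T\\KW&I\end{pmatrix}$$
is positive definite. For $F(x)=Mx$, we have
$$\Psi((y,0),1)=\Psi_0(y)+\tfrac12\sum_j[K(Wy)_j]_+^{2q}.$$
Let $y^K$ minimize this function on $\mathcal B$. Its minimum is at most $\Psi_0(a)$. Hence $[KWy^K]_+$ is bounded and $\Psi_0(y^K)\le\Psi_0(a)$, which implies $y^K\to a$ as $K\to\infty$.

By (2.4), the gradient of $\Psi$ in the last $N-1$ coordinates at $(y^K,0)$ is $\mathcal O(1)-KWv^K$, where $v^K\to v$. Since $Wv=\mathbf 1$, all its components are negative for large $K$. So $\hat x=(y^K,0)$ is a local minimizer on $\Omega$. It is spurious for large $K$, because $\mathcal F_2(\hat x,1)\to h(a_2,b_2)\ne0$. □

### 4.3. The Assumptions on F

A matrix is *nondegenerate* if all its principal minors are nonzero. The existence of $\zeta\le0$ with $M\zeta<0$ means that the constraints $x\le0$, $Mx+c\le0$ are feasible for every $c$. Within this class, the conclusion of Corollary 3.4(a) characterizes P-matrices. The proof uses the fold between adjacent complementary cones that underlies the classical characterization in [8].

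**Theorem 4.4.** *Fix $p\ge1$. Let $M$ be nondegenerate, and suppose that $M\zeta<0$ for some $\zeta\le0$. The following are equivalent.*

(a) *$M$ is a P-matrix.*

(b) *For every $c$ and $R>0$, problem (1.3) with $F(x)=Mx+c$ has no spurious local minimizer of norm at most $R$ when $\rho$ is sufficiently small.*

*Proof.* Corollary 3.4(a) shows that (a) implies (b). Suppose that (a) fails. Choose a minimal $S$ with $\det M_{SS}<0$, an index $k\in S$, and put $T=S\setminus\{k\}$. The Schur complement $s=\det M_{SS}/\det M_{TT}$ is negative, where an empty determinant is $1$.

Let $x^0$ equal $-1$ on $T$ and $0$ elsewhere. For $\epsilon\ge0$, let $y^\epsilon$ equal $0$ on $T$, $\epsilon$ at $k$, and $-1$ outside $S$. Put $F^\epsilon(x)=M(x-x^0)+y^\epsilon$. Take a closed ball $\mathcal B$ centered at $x^0$, independent of $\epsilon$, on which $x_T<0$ and $F^\epsilon_j(x)<0$ for $j\notin S$.

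A solution of (1.1) in $\mathcal B$ has $F^\epsilon_T(x)=0$ and $x_j=0$ for $j\notin S$. It therefore satisfies $F_k^\epsilon(x)=\epsilon+sx_k\ge\epsilon$. So there is no solution in $\mathcal B$ when $\epsilon>0$, and $x^0$ is the only one when $\epsilon=0$. By compactness, there is $\omega>0$ such that, for all small $\epsilon$,
$$\max_i\max\{F_i^\epsilon(x),\,x_iF_i^\epsilon(x)\}\ge\omega\qquad\text{on }\Omega\cap\partial\mathcal B.\tag{4.2}$$

Scale $\zeta$ so that $M\zeta\le-\mathbf 1$, and put $\bar x=x^0+\epsilon\zeta$. Then $\bar x\in\Omega$ and $F^\epsilon(\bar x)\le0$. Fix $\epsilon>0$ so small that (4.2) holds, $\bar x\in\mathcal B$, and the vector with components $\bar x_iF_i^\epsilon(\bar x)$ has norm at most $\omega/2$. Take $F=F^\epsilon$, and let $x^\rho$ minimize $\Psi(\cdot,\rho)$ on $\Omega\cap\mathcal B$. Comparison with $\bar x$ gives
$$\rho x_i^\rho F_i(x^\rho)+[F_i(x^\rho)]_+^q\le\rho\omega/2\qquad\text{for all }i.$$
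Hence $x_i^\rho F_i(x^\rho)\le\omega/2$, and $[F(x^\rho)]_+\to0$ as $\rho\to0$. By (4.2), for small $\rho$ the point $x^\rho$ lies in the interior of $\mathcal B$ and is a local minimizer of (1.3). If $x^\rho$ were a root along a sequence $\rho\to0$, then $x_i^\rho F_i(x^\rho)\le0$, and a limit point would solve (1.1) in $\mathcal B$. Thus $x^\rho$ is spurious for all small $\rho$, and (b) fails. □

Finally, continuous differentiability, which is the standing assumption in [9], does not suffice for Corollary 3.4(a).

**Example 4.1.** In Example 2.1, choose $\rho_k\downarrow0$ so that the points $x^k:=x_{\rho_k}$ decrease strictly to $-1$. At $x^k$ we have $u+v=0$ and $u\ne0$, so the value $v^k$ of $v$ is nonzero. Choose smooth functions $\varphi_k$, supported in disjoint intervals around the points $x^k$, with
$$\varphi_k(x^k)=\varphi_k'(x^k)=0,\qquad\|\varphi_k\|_{C^1}\le2^{-k-1}.$$
By shrinking the supports, we can make each $v^k\varphi_k''(x^k)$ as large as we wish. The function
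$$F(x)=x+1+\sum_{k\ge1}\varphi_k(x)$$
is continuously differentiable, and it is strongly monotone because $F'\ge\frac12$. It is smooth near each $x^k$, and (2.4) gives $\Psi'(x^k,\rho_k)=0<\Psi''(x^k,\rho_k)$. Hence the bounded sequence $\{x^k\}$ consists of spurious local minimizers, although $\rho_k\to0$.

## REFERENCES

[1] X. Chen and S. Xiang. Perturbation bounds of P-matrix linear complementarity problems. *SIAM Journal on Optimization*, 18(4):1250–1265, 2007.

[2] F. Facchinei and C. Kanzow. On unconstrained and constrained stationary points of the implicit Lagrangian. *Journal of Optimization Theory and Applications*, 92(1):99–115, 1997.

[3] F. Facchinei and J. Soares. A new merit function for nonlinear complementarity problems and a related algorithm. *SIAM Journal on Optimization*, 7(1):225–247, 1997.

[4] R. Ge, F. Huang, C. Jin, and Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. In *Proceedings of the 28th Conference on Learning Theory*, pages 797–842, 2015.

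[5] E. M. Kalmoun. On local minimizers of the gap penalty for generalized bilevel programs. arXiv:2612.32369, 2026.

[6] J. J. Moré. Global methods for nonlinear complementarity problems. *Mathematics of Operations Research*, 21(3):589–614, 1996.

[7] J. Nocedal and S. J. Wright. *Numerical Optimization*, second edition. Springer, 2006.

[8] H. Samelson, R. M. Thrall, and O. Wesler. A partition theorem for Euclidean n-space. *Proceedings of the American Mathematical Society*, 9:805–807, 1958.

[9] B. Tian, Y. Hu, and X. Yang. A box-constrained differentiable penalty method for nonlinear complementarity problems. *Journal of Global Optimization*, 62(4):729–747, 2015.

[10] B. Tian, D. Li, and X. Yang. An unconstrained differentiable penalty method for implicit complementarity problems. *Optimization Methods and Software*, 31(4):775–790, 2016.
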